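# Exact targeted Bayesian inference with random sample sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian who holds a prior only for a target $\theta\in[0,1]$ needs a statistic whose law depends on nothing else. We characterize when such statistics exist, and when they are efficient, in general i.i.d. models with a random sample size.

If $\theta$ can be estimated at rate $n^{-\kappa}$, $\kappa\le 1/2$, uniformly over the model, then a randomized estimator attains this rate and its error has one known distribution, exactly, under every law in the model. Suppose further that some estimator is uniformly asymptotically normal, with a uniformly estimable variance $\sigma^2$ bounded away from zero and infinity. Then the known error law can be made asymptotically normal with variance $1/I$, using $I\sigma^2\{1+o_P(1)\}$ observations. Both conditions are necessary. The resulting posteriors are exact conditional distributions given the reported estimates, whatever the prior on the nuisance parameters, and they satisfy a Bernstein–von Mises theorem.

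For the class proportion in unlabeled data, with nuisance probabilities bounded away from zero and one, the efficiency bound is attained under uniform consistency and product-rate conditions. It is also attained on Hölder balls with $\alpha+\beta>d/2$ and a covariate density bounded above and below. The price is a rare, very large sample. On these balls, every exact likelihood that is informative to first order requires an infinite expected sample size.

## 1 Introduction

Subjective probability is easiest to elicit for quantities that have a scientific meaning. A neurologist may have a considered opinion about the proportion of unexplained strokes that are of cardiac origin, and none about a regression function of many covariates. Díaz, Savenkov and Kamel (2019) therefore proposed to put a prior on the target alone, and to update it with the likelihood of an estimated least favorable submodel. Their justification is asymptotic. The submodel is fitted to the data, so its likelihood is not the sampling density of anything observed. The procedure thus remains open to the objection of Robins, Hernán and Wasserman (2015) that such updates are not applications of Bayes' rule.

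Other approaches either keep a prior on the nuisance parameters (Ray and van der Vaart, 2020; Breunig, Liu and Yu, 2025; Yiu et al., 2025) or replace the likelihood by a loss (Bissiri, Holmes and Walker, 2016; Javurek et al., 2026). The classical way to avoid both is to condition on a statistic whose law depends only on the target (Basu, 1977). Ritmeester (2026) develops the subjectivist case for doing so. For a bounded mean he obtains conservative credible intervals that are asymptotically wider than Hoeffding's.

Known ways of eliminating a nuisance parameter exactly use special structure, such as normality in the two-stage procedure of Stein (1945), or nuisance-ancillary $\sigma$-fields in Hallin, Werker and Zhou (2026). The non-parametric counterpart of Stein's procedure is only asymptotically valid (Chow and Robbins, 1965). Efficient finite-sample intervals for a bounded mean (Romano and Wolf, 2000; Ming et al., 2026) provide a coverage inequality and no likelihood. The class proportion is harder still, because its usual estimators carry an unknown smoothing bias.

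In this paper we show that no special structure is needed once the sample size may be random. Any bounded scalar parameter that is uniformly estimable has an exact likelihood of its own (Theorem 1). A uniformly asymptotically normal estimator, with a uniformly estimable variance, can be given an exactly known error law at no first-order cost in probability (Theorem 2). One sequence of posteriors can be both exactly coherent and asymptotically efficient (Theorem 3). For the class proportion with continuous covariates, bounded or even integrable sample sizes cannot achieve this (Theorem 4).

The idea of writing a target probability as a series of simulable terms comes from the Bernoulli factory of Keane and O'Brien (1994); see also Nacu and Peres (2005). We apply it to densities in an arbitrary model, and control its cost as the precision grows. Random sample sizes have been used to remove bias by Rychlik (1990) and by Rhee and Glynn (2015). Here they fix the whole error distribution. Our use of Laplace noise to control density ratios is borrowed from differential privacy (Dwork et al., 2006).

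## 2 Inferential problem

Let $Z_1,Z_2,\ldots$ be i.i.d. with law $P$ in a model $\mathcal M$, and let $\theta=\Theta(P)\in[0,1]$. The model need not be dominated or compact. Estimators and stopping times may be randomized.

A *design* consists of a stopping time $N$, almost surely finite under every $P\in\mathcal M$, and a real *report* $T$ computed from $Z_1,\ldots,Z_N$. We look for designs such that
$$ (T-\theta)/\delta \text{ has density } f \text{ under every } P\in\mathcal M, \tag{1}$$
where the scale $\delta$ and the density $f$ are known. We call $f$ *admissible* if it is positive and $\log f$ is Lipschitz.

Under (1), any prior on $\mathcal M$ with marginal $\pi$ for $\theta$ gives
$$\Pi(d\theta\mid T)\ \propto\ f\{(T-\theta)/\delta\}\,\pi(d\theta). \tag{2}$$
Analysts who agree about $\theta$ before hearing the report therefore agree afterwards, whatever they believe about the rest of $P$. The conditioning in (2) is on the report only, and not on $N$ or the raw data. Since (1) is a pivot, it also gives confidence intervals with exactly the nominal coverage.

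We use one of two assumptions.

**A1 (Uniform rate).** For some $\kappa\in(0,1/2]$ and $A<\infty$, there are estimators with $P(|\hat\theta_n-\theta|>An^{-\kappa})\le 1/30$ for all $n\geq1$ and $P\in\mathcal M$.

**A2 (Uniform normality).** There are a function $\sigma=\sigma(P)\in[\sigma_-,\sigma_+]\subset(0,\infty)$ and estimators $\hat\theta_n,\hat\sigma_n^2$ such that, uniformly over $\mathcal M$, the law of $\sqrt n(\hat\theta_n-\theta)/\sigma$ tends to $\mathcal N(0,1)$ in Kolmogorov distance and $\hat\sigma^2_n-\sigma^2\to0$ in probability.

Any uniform $O_P(n^{-\kappa})$ rate gives A1 after truncation to $[0,1]$. In particular, A2 implies A1 with $\kappa=1/2$.

## 3 Non-parametric efficient frequentist estimation

In the class proportion problem, $Z=(X,L,LY)$, where $L$ indicates that the binary class $Y$ is observed. Write
$$g(x)=P(L=1\mid X=x),\qquad m(x)=E(Y\mid L=1,X=x),$$
and let $\omega=(1-g)/g$ and $r=P(L=1)$. The target is $\theta=E\{m(X)\mid L=0\}$, with efficient influence function
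$$\lambda(Z)=\frac{L\,\omega(X)\{Y-m(X)\}+(1-L)\{m(X)-\theta\}}{1-r}.$$
We assume $c_0\le g,m\le 1-c_0$ for a fixed $c_0\in(0,1/2)$.

The Hölder model $\mathcal H(\alpha,\beta)$ adds two requirements. First, $X\in[0,1]^d$ has a density $p$ with $c_0\le p\le1/c_0$. Second, $\|g\|_{C^\alpha}$ and $\|m\|_{C^\beta}$ are at most a fixed $R\ge1$.

**Proposition 1.** *Let $\hat g\in[c_0,1]$ and $\hat m\in[0,1]$ be estimators. Norms are in $L^2(P)$, and rates are uniform over $\mathcal M$.*

*(a) If $\|\hat g-g\|\|\hat m-m\|=O_P(n^{-\kappa})$ with $\kappa\in(0,1/2]$, then A1 holds.*

*(b) If this product is $o_P(n^{-1/2})$ and both factors are $o_P(1)$, then A2 holds with $\sigma^2=P\lambda^2$.*

*(c) If $\mathcal M=\mathcal H(\alpha,\beta)$ with $\alpha,\beta>0$ and $\alpha+\beta>d/2$, then A2 holds with $\sigma^2=P\lambda^2$.*

Parts (a) and (b) are the usual cross-fitting argument (Chernozhukov et al., 2018). Part (a) allows one of the two estimators to be inconsistent. Efficiency under the smoothness condition in (c) is due to Liu et al. (2017). We include short proofs because we need the uniformity. All proofs are in the supplementary materials.

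## 4 Exact targeted Bayesian estimation

**Existence and rates.** The first result shows that an exact likelihood is no harder to obtain, in rate, than a point estimate.

**Theorem 1 (Exact likelihood).** *Let $f$ be admissible.*

*(a) Fix $\delta\in(0,1]$. There is a design satisfying (1), with $N$ drawn independently of the data, if and only if $\theta$ has a uniformly consistent estimator on $\mathcal M$.*

*(b) Assume A1 and let $0<\gamma<\kappa$. These designs can be chosen so that*
$$\sup_{0<\delta\le1}E\big[(\delta^{1/\kappa}N)^\gamma\big]<\infty .$$
*Conversely, if designs satisfy (1) and $\delta^{1/\kappa}N$ is tight uniformly in $\delta\in(0,1]$ and $P\in\mathcal M$, then A1 holds.*

Pathwise differentiability plays no role here. The theorem applies, for example, to a Hölder regression probability at a point, at its usual minimax rate.

**Construction.** We build random probability densities $k_0,k_1,\ldots$, computed from larger and larger samples, and deterministic weights $w_j$ such that
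$$\sum_{j\ge0}w_j\,E_P\,k_j(y)=f(y-\theta/\delta)\qquad\text{for all } y\in\mathbb R \text{ and } P\in\mathcal M. \tag{3}$$
Each $k_j$ estimates and cancels the error left by the earlier terms. The design draws an index $J$ from the weights, collects the data for $k_J$, and draws $T/\delta$ from $k_J$.

**Efficiency.** Let $\zeta$ be standard normal, and let $\Lambda$ be independent of it with density $e^{-|x|}/2$. Write $f_b$ for the density of $\zeta+b\Lambda$. It is admissible for $b>0$, and tends to the normal density as $b\to0$.

**Theorem 2 (Exactness at the efficient sample size).** *Assume A2, and fix $\gamma\in(0,1/2)$ and $b\in(0,1]$. There are designs, indexed by a precision $I\ge1$, such that:*

*(i) $\sqrt I\,(T-\theta)$ has density $f_b$, for every $I$ and every $P\in\mathcal M$;*

*(ii) $\sup_{P\in\mathcal M}E_P\big[|N/I-\sigma^2(P)|^\gamma\big]\to0$ as $I\to\infty$;*

*(iii) with probability tending to one uniformly, the design takes a pilot sample of size $\lceil\sqrt I\rceil$ and then a second sample, and reports $T=\hat\theta+b\Lambda/\sqrt I$, with $\hat\theta$ computed from the second sample.*

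*The same conclusions hold with $b=b_I$ for some $b_I\to0$. Conversely, let $\sigma$ take values in $[\sigma_-,\sigma_+]$. If designs satisfy (i) with $b_I\to0$, and $N/I\to\sigma^2$ in probability uniformly over $\mathcal M$, then A2 holds.*

By Proposition 1, the class proportion thus has an exact likelihood of precision $I$ based on about $I\,P\lambda^2$ observations. The propensity score, the outcome regression and the covariate law are all unknown.

The efficiency bound cannot be beaten. Suppose (i) holds with $b_I\to0$, and $P(N\le vI)\to1$ at some $P$. Truncate the design at $n=vI$ observations. By contiguity, the result is a regular estimator at $P$ with asymptotic variance $v$. The convolution theorem (van der Vaart, 1998, Theorem 25.20) then shows that $v$ is at least the efficiency bound of $\mathcal M$ at $P$.

The proof also gives a version with a bounded sample size. If we always use $k_0$, then $N=O(I)$, and the density of $T$ agrees with (i) up to a factor $1+o(1)$, uniformly in its argument and in $P$. The posterior (2) is then correct up to a factor $1+o(1)$ for every prior and every value of the report, including values that conflict with the prior.

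### 4.1 Bernstein–von Mises type asymptotic convergence

Run designs from Theorem 2 one after another on the same data stream, with precisions $I_j$ and noise scales $b_j$. The reports $T_j$ are independent, and their joint law depends only on $\theta$. Hence
$$\Pi_J(d\theta)\ \propto\ \pi(d\theta)\prod_{j\le J}f_{b_j}\{\sqrt{I_j}(T_j-\theta)\}$$
is the exact posterior given $T_1,\ldots,T_J$, under every prior on $\mathcal M$ with marginal $\pi$. These posteriors form a martingale, and stopping rules based on the reports can be ignored.

Let $J(n)$ be the number of reports completed after $n$ observations, and let $\bar\theta_n$ be their average with weights $I_j$.

**Theorem 3 (Bernstein–von Mises).** *Assume A2. There are deterministic sequences $I_j$ and $b_j$ such that $\sqrt n(\bar\theta_n-\theta)/\sigma\rightsquigarrow\mathcal N(0,1)$ uniformly over $\mathcal M$. Moreover, let $P\in\mathcal M$ have $\theta\in(0,1)$, and let $\pi$ have a density that is continuous and positive at $\theta$. Then*
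$$\big\|\Pi_{J(n)}-\mathcal N(\bar\theta_n,\sigma^2/n)\big\|_{TV}\to0\quad\text{in } P\text{-probability}.$$

When $\sigma^2$ is the efficiency bound, $\bar\theta_n$ is regular and efficient. It is then within $o_P(n^{-1/2})$ of any efficient estimator (van der Vaart, 1998, Lemma 25.23). The limit is therefore the one stated by Díaz et al. (2019), now reached through exact posteriors. Exactness holds at each report number $J$. It does not extend to conditioning on the times at which reports arrive.

## 5 The price of exactness

We next show that large samples cannot be avoided, even if the likelihood is allowed to be conditional on another statistic $V$. Let $P_0$ be the law with $X$ uniform and $g=m=1/2$.

**Theorem 4 (Heavy tails are necessary).** *Let $s=\max(\alpha,\beta)$. Suppose that a design reports $(V,T)$, and that $T\mid V\sim F(\cdot\mid\theta,V)$ under every $P\in\mathcal H(\alpha,\beta)$. Suppose that $F$ is informative to first order, in the sense that*
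$$\liminf_{\Delta\downarrow0}\ \Delta^{-1}E_{P_0}\big\|F(\cdot\mid\tfrac12+\Delta,V)-F(\cdot\mid\tfrac12,V)\big\|_{TV}>0. \tag{4}$$
*Then $E_{P_0}N^\gamma=\infty$ for every $\gamma>4s/(4s+d)$. In particular, $E_{P_0}N=\infty$. The same holds if exactness is required only on the submodel where $pg\equiv1/2$.*

Every design satisfying (1) with admissible $f$ obeys (4). Letting $\alpha=\beta$ decrease to $d/4$ shows that no exponent $\gamma>1/2$ can be allowed in Theorem 2.

The range $\gamma<\kappa$ in Theorem 1 is also sharp, apart from its endpoint. Take $\alpha=\beta=s\le d/4$ and $pg\equiv 1/2$, so that $\theta=\int m\omega$. In an orthonormal piecewise polynomial basis $e_1,\ldots,e_K$, the coefficients of $m$ and $\omega$ are the means of $2LYe_l(X)$ and $2(1-L)e_l(X)$. Estimate them on separate halves of the sample and take the inner product. The bias is $O(K^{-2s/d})$ and the variance is $O(1/n+K/n^2)$. Thus A1 holds with $\kappa=4s/(4s+d)$, the exponent in Theorem 4.

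Finally, $b=0$ cannot in general be allowed in Theorem 2. Take Bernoulli data with $\theta\in[1/4,1/2]$. At $\theta=1/4$, the event
$$\{N\le(1+\eta)3I/16,\ |T-1/4|\le\eta\}$$
would have probability tending to one. The Kullback–Leibler divergence from $1/4$ to $1/2$ is below $0.131$. By a change of measure, the event has probability at least $e^{-0.025I}$ at $\theta=1/2$, for small $\eta$ and large $I$. An exactly normal report would give it probability at most $e^{-I(1/4-\eta)^2/2}$, which is smaller.

## 6 Discussion and extensions

A prior on the target alone is compatible with both Bayes' rule and semiparametric efficiency. The propensity score enters through the experiment that produces the report, while the update (2) does not involve it. This is how the procedure avoids the argument of Robins and Ritov (1997), which concerns conditioning on the full data.

The results are theoretical. The designs need an unlimited supply of observations and known bounds on the errors in A1 or A2, and the constants in the correction terms are large. Some uniformity is indispensable. The proof of Theorem 4 shows that, with no bound $R$ on the Hölder norms, an exact likelihood must be flat on an interval to the right of $1/2$. In applications, the bounded version described after Theorem 2 is the relevant one.

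For $\alpha=\beta=s>d/4$, we have not determined where the best moment exponent lies between $1/2$ and $4s/(4s+d)$. Vector targets raise a further question, since one sample size cannot adjust an entire covariance matrix.

## Supplementary materials

Constants $C$ and $c$ may change from line to line and never depend on $P$.

### S1 Improving the tails of an estimator

**Lemma 1.** *Under A1, there are estimators $\theta_n^*\in[0,1]$ such that*
$$P(n^\kappa|\theta^*_n-\theta|>x)\le Ce^{-cx^2}\qquad\text{for all } x\ge0,\ n\geq1,\ P\in\mathcal M.$$
*Under A2, there are estimators $\tilde\theta_n$ satisfying this bound with $\kappa=1/2$, and with $\sup_PP(\tilde\theta_n\ne\hat\theta_n)\to0$.*

*Proof.* The first construction follows Devroye et al. (2016). Take $A\ge1$. For $1\le j\le n$, compute $\hat\theta$, truncated to $[0,1]$, on $j$ disjoint blocks of size $\lfloor n/j\rfloor\ge n/(2j)$. Let $C_j$ be the closed interval of radius $A(2j/n)^\kappa$ about the median of these estimates. Then $P(\theta\notin C_j)\le2^j30^{-j/2}\le e^{-j}$, and $C_n\supset[0,1]$.

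Let $\theta_n^*$ be the midpoint of $[0,1]\cap\bigcap_{i\ge j}C_i$, for the smallest $j$ that makes this set nonempty. For any $j$, with probability at least $1-2e^{-j}$, all $C_i$ with $i\ge j$ contain $\theta$. On that event $\theta_n^*\in C_j$, so $n^\kappa|\theta_n^*-\theta|\le2A\sqrt{2j}$. This inequality always holds for $j=n$, and the first claim follows.

Under A2, let $d_n\in[1/n,1]$ bound the Kolmogorov distance, with $d_n\to0$. Put $K_n=\frac12\sqrt{\log(1/d_n)}$. Set $\tilde\theta_n=\hat\theta_n$ if $\sqrt n|\hat\theta_n-\theta^*_n|\le K_n$, and $\tilde\theta_n=\theta^*_n$ otherwise. The first case has probability tending to one uniformly.

For $x\ge2K_n$, the event $\sqrt n|\tilde\theta_n-\theta|>x$ implies $\sqrt n|\theta^*_n-\theta|>x/2$. For $x<2K_n$, its probability is at most $2e^{-x^2/(2\sigma_+^2)}+2d_n+Ce^{-cx^2}$, and $d_n\le e^{-x^2}$. ∎

### S2 The correction series and proof of Theorem 1

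Put $f_P(y)=f(y-\theta/\delta)$. For a random function $u$, which may depend on $P$, define
$$\|u\|_*=\sup_{P\in\mathcal M}\ \sup_{y\in\mathbb R}\ \{E_P\,u(y)^2\}^{1/2}\big/f_P(y).$$
For a random density $k_j$, write $q_j=E_Pk_j$.

**Lemma 2.** *Assume A1. Let $f$ be admissible, $0<\gamma<\kappa$, $\delta,\varepsilon\in(0,1]$ and $n=\delta^{-1/\kappa}$. Let $k_0$ be a random probability density, computed from at most $Bn$ observations, with*
$$\|k_0-q_0\|_*\le B,\qquad(1-\varepsilon)\|q_0-f_P\|_*\le\varepsilon/4 .$$
*Then (3) holds for deterministic probability weights with $w_0=1-\varepsilon$, and random probability densities $k_j$ computed from deterministic numbers $\nu_j$ of observations, where*
$$\sum_{j\ge1}w_j(\nu_j/n)^\gamma\le C\varepsilon^{1-\gamma/\kappa}. \tag{5}$$
*The constant does not depend on $\delta$ or $\varepsilon$. If $\varepsilon=1$, no $k_0$ is needed.*

*Proof.* For $\nu\ge n$, let $\hat f_\nu(y)=f(y-\theta^*_\nu/\delta)$. Admissibility gives $|\hat f_\nu/f_P-1|\le e^{C|\theta^*_\nu-\theta|/\delta}-1$. By Lemma 1,
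$$\|\hat f_\nu-f_P\|_*\le C(n/\nu)^\kappa. \tag{6}$$

Choose $\rho\le1/4$ such that $1/\rho$ is an integer and $200^\gamma\rho^{1-\gamma/\kappa}<1$. Set $a_0=1$, $a_j=\varepsilon\rho^{j-1}$ for $j\ge1$, and
$$w_j=a_j-a_{j+1},\qquad R_j=f_P-\sum_{i<j}w_iq_i.$$
Then $\int R_j=a_j$. We construct $k_j$ inductively so that, for all $j\ge1$,
$$\|R_j-a_jf_P\|_*\le a_j/4,\qquad w_j\|k_j-q_j\|_*\le a_{j+1}/4. \tag{7}$$
The first inequality holds for $j=1$, because $R_1-\varepsilon f_P=(1-\varepsilon)(f_P-q_0)$.

*Induction step.* Suppose that $k_0,\ldots,k_{j-1}$ have been constructed and that the first inequality holds at $j$. Then
$$\tau=(R_j-a_{j+1}f_P)/w_j=f_P+(R_j-a_jf_P)/w_j$$
is a probability density between $\frac23f_P$ and $\frac43f_P$. Estimate it by
$$\hat\tau=\Big\{(1-a_{j+1})\hat f_\nu-\sum_{i<j}w_i\bar k_i\Big\}\Big/w_j,$$
where $\bar k_i$ is the average of $M_i$ independent copies of $k_i$, each computed from fresh data. Note that $\int\hat\tau=1$.

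Take $\nu=\lceil Cn\,a_{j+1}^{-1/\kappa}\rceil$, $M_0=\lceil Ca_{j+1}^{-2}\rceil$, and $M_i=36(2/\rho)^{2(j-i)}$ for $1\le i<j$. For $C$ large, (6) and the induction hypothesis give
$$w_j\|\hat\tau-\tau\|_*\le\frac{a_{j+1}}{24}+\sum_{1\le i<j}\frac{a_{i+1}}{4\sqrt{M_i}}=\frac{a_{j+1}}{24}\Big(1+\sum_{1\le i<j}2^{-(j-i)}\Big)\le\frac{a_{j+1}}{12}.$$

Define $k_j=\hat\tau^+/\int\hat\tau^+$. Since $\tau\geq0$ and $0\le\int\hat\tau^+-1\le\int|\hat\tau-\tau|$,
$$|k_j-\tau|\le|\hat\tau-\tau|+\tau\int|\hat\tau-\tau|.$$
Minkowski's integral inequality and $\tau\le2f_P$ now yield $\|k_j-\tau\|_*\le3\|\hat\tau-\tau\|_*$. Hence $w_j\|k_j-\tau\|_*\le a_{j+1}/4$.

A root mean squared error bounds both the standard deviation and the bias. The bound on the standard deviation is the second inequality in (7). The bound on the bias is the first inequality at $j+1$, because $R_{j+1}-a_{j+1}f_P=w_j(\tau-q_j)$. This completes the induction. Since $|R_j|\le\frac54a_jf_P\to0$, identity (3) follows.

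*Sample sizes.* Using $1/\kappa\ge2$, we may take
$$\nu_j\le C_1n\,a_{j+1}^{-1/\kappa}+36\sum_{1\le i<j}(2/\rho)^{2(j-i)}\nu_i .$$
Thus $u_j=\nu_ja_{j+1}^{1/\kappa}/n$ satisfies $u_j\le C_1+36\sum_{1\le i<j}4^{j-i}u_i$. Since $1/200+36\sum_{l\ge1}50^{-l}<1$, induction gives $u_j\le C_1200^j$. The left side of (5) is therefore at most
$$C_1^\gamma\rho^{-1}\varepsilon^{1-\gamma/\kappa}\sum_{j\ge1}\big(200^\gamma\rho^{1-\gamma/\kappa}\big)^j,$$
and the series converges by the choice of $\rho$. ∎

*Proof of Theorem 1.* For (b), apply Lemma 2 with $\varepsilon=1$. Draw $J$ from the weights, take $N=\nu_J$, and draw $T/\delta$ from $k_J$. Then (3) gives (1), and (5) gives the moment bound.

For (a), replace $\theta^*_\nu$ by a uniformly consistent estimator truncated to $[0,1]$. With $\delta$ fixed, $\|\hat f_\nu-f_P\|_*\to0$, which is all that the induction needs.

For the converse in (a), repeat the design. The number of runs completed by time $n$ diverges in probability, and is independent of the data. The sample median of the reports, minus $\delta$ times the median of $f$, is uniformly consistent.

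For the converse in (b), take $\delta=(M/n)^\kappa$ with $M$ large. Return $T$ if $N\le n$, and $0$ otherwise. This satisfies A1 for $n\geq M$, and enlarging $A$ covers $n<M$. ∎

### S3 Proof of Theorem 2

Take $\delta=I^{-1/2}$ and $f=f_b$. From $\lceil\sqrt I\rceil$ observations compute $\hat\sigma^2$, truncated to $[\sigma_-^2,\sigma_+^2]$. From $\lceil I\hat\sigma^2\rceil$ further observations compute the estimator $\tilde\theta$ of Lemma 1. Then $W=\sqrt I(\tilde\theta-\theta)$ has uniformly sub-Gaussian tails. Its Kolmogorov distance from $\mathcal N(0,1)$ is at most some $e_I\to0$, uniformly in $P$.

Let $h(x)=e^{-|x|/b}/(2b)$ and $k_0(y)=h(y-\sqrt I\,\tilde\theta)$. The inequality $h(x+z)\le e^{|z|/b}h(x)$ shows that $\log f_b$ is Lipschitz and that $f_b\ge c_bh$. So each function $G_x(z)=h(x-z)/f_b(x)$ satisfies
$$|G_x(z)|+|G_x'(z)|\le C_be^{|z|/b}\quad\text{for almost all } z,$$
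with $C_b$ independent of $x$. Since $k_0(y)/f_P(y)=G_x(W)$ for $x=y-\sqrt I\theta$, the norm $\|k_0-q_0\|_*$ is bounded in $I$. Integration by parts gives
$$\eta_I:=\|q_0-f_P\|_*=\sup_{P,x}|EG_x(W)-EG_x(\zeta)|\le C_b\int e^{|z|/b}\min(e_I,Ce^{-cz^2})\,dz\to0.$$
This proves the claim about the bounded version.

Apply Lemma 2 with $\kappa=1/2$ and $\varepsilon=\min(1,4\eta_I+1/I)$. Identity (3) gives (i). Since $\varepsilon\to0$, Lemma 1 gives (iii). On $\{J=0\}$, the ratio $N/I$ is bounded and tends to $\sigma^2$ in probability, uniformly. By (5), the event $\{J\ge1\}$ contributes $O(\varepsilon^{1-2\gamma})$ to the expectation in (ii). This proves (ii).

To let $b$ vanish, choose thresholds $t_l\uparrow\infty$, $l\ge2$, such that for $b=1/l$ and $I\ge t_l$, the errors in (ii) and (iii) and $\eta_I$ are at most $1/l$. Put $b_I=1/l$ on $[t_l,t_{l+1})$, and $b_I=1$ for $I<t_2$.

For the converse, run the design with $I=\sqrt n$. Then $\min(N,n)/I$ is a uniformly consistent estimator of $\sigma^2$ based on $n$ observations. To estimate $\theta$, compute such a $\hat\sigma^2$, truncated as above, from the first $\lceil\sqrt n\rceil$ observations. On the remaining observations, run the design with $I=(1-\epsilon_n)n/\hat\sigma^2$. If $\epsilon_n\to0$ slowly enough, it finishes with probability tending to one uniformly. Return its report if it finishes, and $0$ otherwise. Property (i) and $b_I\to0$ give A2. ∎

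### S4 Proof of Theorem 3

Use the designs of Theorem 2 with $b_I\to0$ and $\gamma=1/3$. Let $\phi$ be the standard normal density, and put
$$\psi_b(x)=\log\{f_b(x)/\phi(x)\}=\log Ee^{xb\Lambda-b^2\Lambda^2/2}.$$
This function is even and convex. Also $\psi_b''\le1$, because $f_b$ is a convolution of log-concave densities. Hence $|\psi_b'(x)|\le|x|$. As $b\to0$, we have $\psi_b\to0$ pointwise, so convexity gives $\psi_b'\to0$ locally uniformly. Dominated convergence and Theorem 2 show that
$$e(I)=\sup_PE_P|N/I-\sigma^2|^{1/3}+E\sup_{|u|\le1}|\psi'_{b_I}(\zeta+b_I\Lambda+u)|$$
is bounded and tends to zero.

*Choice of precisions.* Choose integers $1\le Q_l\le2^{l/2}$ with $Q_l\to\infty$ and $Q_l\sup_{I\ge2^{l/2}}e(I)\to0$. For $l=1,2,\ldots$ in turn, run $Q_l$ designs of precision $2^l/Q_l$.

Let $H_J=\sum_{j\le J}I_j$. If report $J$ belongs to level $l$, then $H_J\asymp2^l$. Consequently $\max_{j\le J}I_j/H_J\to0$. Summing level by level gives, for every $a>0$,
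$$S_a(J):=\sum_{j\le J}e(I_j)(I_j/H_J)^a\to0. \tag{8}$$

*The center.* By subadditivity of $x^{1/3}$,
$$E_P\Big|H_J^{-1}\sum_{j\le J}N_j-\sigma^2\Big|^{1/3}\le S_{1/3}(J).$$
Since the partial sums increase and $H_{J+1}/H_J\to1$, it follows that $\sigma^2H_{J(n)}/n\to1$ in probability, uniformly.

Write $\xi_j=\sqrt{I_j}(T_j-\theta)$. These variables are independent, with the laws of $\zeta+b_j\Lambda$. For deterministic $J\to\infty$, the sum $H_J^{-1/2}\sum_{j\le J}\sqrt{I_j}\xi_j$ is distributed as a standard normal variable plus a term of vanishing variance. Over indices with $|\sigma^2H_J/n-1|\le\eta$, Kolmogorov's inequality bounds the oscillation of the unnormalized sum by $O_P(\sqrt{\eta n})$. We may therefore substitute $J(n)$ for $J$. This proves uniform asymptotic normality of $\Delta_n=\sqrt n(\bar\theta_n-\theta)$.

*The likelihood.* Let $\ell_n(t)$ be the log-likelihood ratio of $\theta+t/\sqrt n$ to $\theta$. Then
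$$\ell_n(t)=\frac{H_{J(n)}}n\Big(t\Delta_n-\frac{t^2}2\Big)+\sum_{j\le J(n)}\Big\{\psi_{b_j}\big(\xi_j-t\sqrt{I_j/n}\big)-\psi_{b_j}(\xi_j)\Big\}.$$
Take a deterministic $J'$ with $H_{J'}\sim2n/\sigma^2$, so that $P\{J(n)\le J'\}\to1$. On this event, for $|t|\le M$ and large $n$, the last sum is at most
$$M\sum_{j\le J'}\sqrt{I_j/n}\,\sup_{|u|\le1}|\psi'_{b_j}(\xi_j+u)|$$
in absolute value. This bound has mean $O\{S_{1/2}(J')\}$, which vanishes by (8). Hence $\ell_n(t)-(t\Delta_n-t^2/2)/\sigma^2\to0$ in probability, uniformly on compact sets.

For large $M$, with probability close to one, $\ell_n(\pm M)\le-M$. Since $\ell_n$ is concave and $\ell_n(0)=0$, this gives $\ell_n(t)\le-|t|$ for $|t|\ge M$. The prior density is bounded near $\theta$. So, on the scale of $t$, the region $|t|>M$ contributes $O(e^{-M})+O(\sqrt ne^{-c\sqrt n})$ to the unnormalized posterior. On $|t|\le M$, the prior density converges uniformly to its positive value at $\theta$. Letting $n\to\infty$ and then $M\to\infty$ proves convergence in total variation. ∎

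### S5 Proof of Proposition 1

Let $D=L\omega(Y-m)+(1-L)m$ and $\chi=PD=(1-r)\theta$. Write $P_n$ for the empirical measure. We estimate $\chi$ and then divide by $P_n(1-L)$.

*Parts (a) and (b).* Let $\hat D$ use $(\hat g,\hat m)$ fitted on the other half of the sample. Then
$$P\hat D-\chi=P\{g(\hat\omega-\omega)(m-\hat m)\}.$$
The Cauchy–Schwarz and Chebyshev inequalities give (a). Under (b), they show that the cross-fitted estimator is $P_nD+o_P(n^{-1/2})$, uniformly. The ratio then has influence function $\lambda$, which is uniformly bounded and has variance bounded below. The Berry–Esseen theorem gives uniform normality. The empirical variance of the cross-fitted estimate of $\lambda$ is uniformly consistent whenever $\hat g$ and $\hat m$ are.

*Part (c).* Regressograms are uniformly consistent on $\mathcal H(\alpha,\beta)$, so only the expansion $P_nD+o_P(n^{-1/2})$ needs proof. Choose $\eta>0$ with $(1-\eta)(\alpha+\beta)>d/2$, and partition $[0,1]^d$ into $K\asymp n^{1-\eta}$ equal cubes.

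Let $e_j(x)$ be the vector of monomials of degree at most $\max(\alpha,\beta)$ in the rescaled coordinates of cube $j$, and zero outside that cube. Put
$$W_j=K\big(Le_je_j^\top,\ LYe_j,\ (1-L)e_j\big),\qquad\mu_j=PW_j.$$
The $\mu_j$ lie in a fixed compact set of triples $(G,u,v)$ with $G$ positive definite. Let $\Phi$ be smooth, compactly supported, and equal to $v^\top G^{-1}u$ near this set.

Let $m_K$ and $\omega_K$ be the piecewise polynomial projections of $m$ and $\omega$ in $L^2(gp\,dx)$. They are uniformly bounded, with errors $O(K^{-\beta/d})$ and $O(K^{-\alpha/d})$. Define $D_K$ from them as $D$ is defined from $m$ and $\omega$. Then $D_K\to D$ in $L^2(P)$, uniformly. Also $\chi_K=K^{-1}\sum_j\Phi(\mu_j)=P\{(1-L)m_K\}$ satisfies
$$\chi-\chi_K=P\{L(\omega-\omega_K)(m-m_K)\}=o(n^{-1/2}).$$
For a subsample of size $\nu\asymp n$, linearizing $\Phi$ at each $\mu_j$ gives
$$K^{-1}\sum_j\Phi(P_\nu W_j)=\chi_K+(P_\nu-P)D_K+\mathcal R. \tag{9}$$

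Replacing the contribution of observation $i$ by zero affects only its cube $j$. It changes $\mathcal R$ by at most $C\nu^{-1}(|\bar W_j^{(-i)}-\mu_j|+K/\nu)$, where $\bar W_j^{(-i)}$ is the modified mean. That mean is independent of $Z_i$, and has mean squared error $O(K/\nu)$ for every $j$. The Efron–Stein inequality gives $\operatorname{var}\mathcal R=O(K/\nu^2)=o(1/n)$.

Fix an integer $q$ with $q\eta>1/2$, and expand $\Phi$ through order $2q-1$. Rosenthal's inequality bounds the mean of the remainder by $O\{(K/\nu)^q\}$. Central moments of a sample mean are polynomials in $1/\nu$ without constant term. Hence
$$E\mathcal R=\sum_{l=1}^{2q}c_l\nu^{-l}+o(n^{-1/2}),$$
where the $c_l$ depend on $P$ and $K$ but not on $\nu$.

We remove this polynomial by the generalized jackknife (Schucany, Gray and Owen, 1971). Discard $O(1)$ observations so that $(2q+1)!$ divides $n$. For $a=1,\ldots,2q+1$, average the left side of (9) over a partition of the sample into $a$ equal groups. Combine these averages with weights $t_a$ satisfying $\sum_a t_a=1$ and $\sum_a t_aa^l=0$ for $1\le l\le2q$. The result is $P_nD+o_P(n^{-1/2})$, uniformly. ∎

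### S6 Proof of Theorem 4

We use random bump alternatives, as in Robins et al. (2009), and compare them with $P_0$ at the stopping time.

*The alternatives.* Let $B\not\equiv0$ be smooth, odd, bounded by one, and supported inside $(-1/2,1/2)^d$. Partition $[0,1]^d$ into $K$ equal cubes with centers $x_j$. For signs $\epsilon_j$, put
$$u(x)=a\sum_j\epsilon_jB\{K^{1/d}(x-x_j)\},\qquad a=c_1K^{-s/d},$$
and set $p=1+u/2$, $g=1/(2+u)$ and $m=(1+u)/2$. For small $c_1$, these laws belong to $\mathcal H(\alpha,\beta)$ and have $pg\equiv1/2$. They all have $\theta=1/2+\Delta$, where $\Delta=\frac12a^2\int B^2$.

The likelihood ratio of observation $i$ with respect to $P_0$ is $1+a\epsilon_{j(i)}\xi_i$. Here $j(i)$ is its cube, and $\xi_i$ is the value of the bump at $X_i$, multiplied by $2Y_i-1$ if $L_i=1$. Averaging over uniform signs gives the $P_0$-martingale
$$M_n=\sum_Sa^{|S|}\prod_{i\in S}\xi_i,$$
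where $S\subset\{1,\ldots,n\}$ ranges over the sets that have an even number of elements in each cube.

*Reduction.* For measurable $h$ with values in $[0,1]$, the variable
$$h(V,T)-\int h(V,t)\,F(dt\mid\tfrac12+\Delta,V)$$
is bounded by one and has mean zero under every alternative. The supremum over $h$ of its $P_0$-mean is the expectation in (4). That expectation is therefore at most twice the total variation distance between the stopped laws under $P_0$ and under the mixture. This distance equals $E_{P_0}(1-M_N)^+$. It suffices to show that it is $o(a^2)$ whenever $E_{P_0}N^\gamma<\infty$ for some $\gamma\in(4s/(4s+d),1)$.

*Moments of the likelihood ratio.* Under $P_0$, given the cubes and the $|\xi_i|$, the signs of the $\xi_i$ are independent and uniform. For such signs $\varsigma_i$ and $q\ge2$, the inequality of Bonami (1970) states that
$$\Big\|\sum_Sc_S\prod_{i\in S}\varsigma_i\Big\|_q^2\le\sum_S(q-1)^{|S|}c_S^2 .$$
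Let $U_n$ be the number of pairs of observations that share a cube. Since $\binom k{2l}\le\binom k2^l/l!$, the squared conditional $L^q$ norm of $M_n-1$ is at most $\exp(q^2a^4U_n)-1$. Together with $(1-M_n)^+\le1$, this bounds the conditional $L^q$ norm of $(1-M_n)^+$ by $2qa^2\sqrt{U_n}$.

For an integer $l\ge1$, we have $EU_n^l\le C_l\sum_{i=1}^l(n^2/K)^i$. To see this, view $l$ pairs as the edges of a multigraph. If a spanning forest has $i$ edges, then all the pairs share cubes with probability $K^{-i}$. There are $O(n^{2i})$ such choices of pairs. Thus, for even $q$,
$$\|(1-M_n)^+\|_q\le C_q\big\{a^2(n^2/K)^{1/q}+\min(1,a^2n/\sqrt K)\big\}. \tag{10}$$

*Stopping.* Choose $q$ so large that $\gamma'=\gamma(1-1/q)$ exceeds both $2/q$ and $4s/(4s+d)$. The process $(1-M_n)^+$ is a submartingale. On the event $\{2^{l-1}<N\le2^l\}$, we may therefore replace $N$ by $2^l$ in an upper bound for its expectation. Hölder's inequality, Markov's inequality and (10) give
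$$E_{P_0}(1-M_N)^+\le C\sum_{l\ge0}2^{-l\gamma'}\|(1-M_{2^l})^+\|_q\le C\big\{a^2K^{-1/q}+(a^2/\sqrt K)^{\gamma'}\big\}.$$
Since $a^2\asymp K^{-2s/d}$, both terms are $o(a^2)$. This contradicts (4). ∎

If the Hölder norms are unrestricted, keep $a$ fixed and small, and let $K\to\infty$. Since $M_n=1$ when $U_n=0$, we have $E_{P_0}(1-M_N)^+\le P_0(N>n)+n^2/K$ for every $n$. Hence $F(\cdot\mid1/2+\Delta,V)=F(\cdot\mid1/2,V)$ almost surely under $P_0$, for each small $\Delta>0$, as claimed in Section 6.

## References

Basu, D. (1977). On the elimination of nuisance parameters. *J. Amer. Statist. Assoc.* 72.

Bissiri, P., Holmes, C. and Walker, S. (2016). A general framework for updating belief distributions. *J. R. Stat. Soc. B* 78.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20.

Breunig, C., Liu, R. and Yu, Z. (2025). Double robust Bayesian inference on average treatment effects. *Econometrica* 93.

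Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Chow, Y. S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. *Ann. Math. Statist.* 36.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Díaz, I., Savenkov, O. and Kamel, H. (2019). Non-parametric targeted Bayesian estimation of class proportions in unlabeled data. arXiv:1911.10246.

Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography Conference*.

Hallin, M., Werker, B. and Zhou, B. (2026). Maximal ancillarity, semiparametric efficiency, and the elimination of nuisances. arXiv:2603.07273.

Javurek, E., Frauen, D., Wang, Y. and Feuerriegel, S. (2026). Generalized Bayes for causal inference. arXiv:2603.03035.

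Keane, M. and O'Brien, G. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.

Liu, L., Mukherjee, R., Newey, W. and Robins, J. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.

Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. *Ann. Statist.* 48.

Rhee, C.-H. and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.

Ritmeester, T. (2026). No prior over nuisance parameters is required for credible intervals and Bayes factors. arXiv:2601.17621.

Robins, J., Hernán, M. and Wasserman, L. (2015). Discussion of "On Bayesian estimation of marginal structural models". *Biometrics* 71.

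Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Romano, J. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28.

Rychlik, T. (1990). Unbiased nonparametric estimation of the derivative of the mean. *Statist. Probab. Lett.* 10.

Schucany, W., Gray, H. and Owen, D. (1971). On bias reduction in estimation. *J. Amer. Statist. Assoc.* 66.

Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.* 16.

van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2025). Semiparametric posterior corrections. *J. R. Stat. Soc. B*.
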